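\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{Diffusion Sampling of Low-Dimensional Data with Non-Gaussian Noise: Step Complexity and Mode Collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
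Choi and Fan proposed running diffusion samplers with cheap noise, such as random signs, that matches the mean and variance of the Gaussian. With Gaussian noise, the DDPM sampler succeeds in a number of steps nearly linear in the metric entropy $H$ of the data, whatever the ambient dimension $d$. We ask whether cheap noise keeps this property. Suppose the noise has independent sub-Gaussian coordinates whose moments first differ from the Gaussian ones at order $r$. We prove that
\[
\widetilde O\big(H+\min\{H,\log d\}\,H^{2/(r-2)}\big)
\]
steps suffice for every compactly supported data distribution, with no smoothness assumption. For biased coins, and for all five bounded laws tested by Choi and Fan, the second term is necessary when $d\ge H^7$. With fewer steps, the sampler can miss a class containing half of the data, under every schedule and with the exact score. Random signs therefore adapt to intrinsic dimension at the cost of a factor $\log d$. In the worst case over $d$, the step count is of order $H^3$ for biased coins, $H^2$ for random signs and $H^{3/2}$ for three-point noise, up to logarithmic factors.
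\end{abstract}

\section{INTRODUCTION}

Diffusion models generate data by reversing a noising process \cite{sohl,ho,song}. Each step of the standard sampler, DDPM, moves the state toward a denoised estimate and then injects fresh Gaussian noise. Choi and Fan \cite{choi} proposed injecting cheaper noise with the same mean and covariance. They state an $O(\sqrt{d/T})$ error bound for $T$ steps under Lipschitz assumptions. In their image experiments, five bounded noise laws perform as well as the Gaussian, which suggests that moments beyond the second have little effect.

In applications $T$ is usually smaller than $d$, so a bound that is polynomial in $d/T$ cannot account for such results. For Gaussian noise, the usual explanation is that the sampler adapts to low-dimensional data. On data of intrinsic dimension $k$, its total variation error is $\widetilde O(\sqrt{k/T})$ \cite{huang,pota}, and in fact $\widetilde O(k/T)$ \cite{liyan,liang}. Recent work replaces $k$ by entropy or rate-distortion quantities \cite{agha} and allows a wider range of sampler coefficients \cite{cai}.

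All of these results use Gaussian noise, and they compare the sampler's iterates with the forward process. After noise substitution, such a comparison cannot be free of the ambient dimension. Even for data consisting of one point, each coordinate of the last iterate is slightly non-Gaussian. For fixed $T$, its total variation distance from the forward marginal therefore tends to one as $d\to\infty$. The denoised output might nevertheless be correct. This leads to our question: \emph{does a diffusion sampler with non-Gaussian noise still adapt to low-dimensional data, and at what cost?}

\paragraph{Contributions.}
Let $H$ be the metric entropy of the data. It is the logarithm of the support size for finite data, and it is $\widetilde O(k)$ in intrinsic dimension $k$. Let $r$ be the first order at which the noise moments differ from the Gaussian ones.
\begin{itemize}
\item \textbf{Convergence.} With exact scores, the error of the denoised output is
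\[
\widetilde O\bigg(\frac HT+H\Big(\frac{\min\{H,\log d\}}{T}\Big)^{(r-2)/2}\bigg)
\]
(Theorem~\ref{thm:upper}). For Rademacher noise this is $\widetilde O(k\log d/T)$. The theorem also covers noise with dependent coordinates, for which the minimum is replaced by $H$, and denoiser errors measured along the sampler's trajectory.
\item \textbf{Mode collapse.} We show that the second term gives the correct threshold for $T$ (Theorem~\ref{thm:lower}). Our example is blank with probability $1/2$ and is otherwise a random string of one-hot vectors. Below the threshold, the sampler almost always returns the blank.
\item \textbf{Comparison of noise laws.} We apply both theorems to the bounded laws of \cite{choi}. Skewed noise can square the step count already in polynomial dimension, whereas symmetric noise with independent coordinates loses at most a logarithmic factor there.
\end{itemize}

\section{PRELIMINARIES}

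We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The covering number $\mathsf N(\cX,\rho)$ is the least number of balls of radius $\rho$, centered in $\cX$, that cover $\cX$. A random vector $E$ is $K$-sub-Gaussian if $\E e^{\ip vE}\le e^{K\|v\|^2/2}$ for all $v$.

\subsection{Two Maximal Inequalities}

\begin{theorem}[Ville's inequality \cite{ville}]
If $(M_n)$ is a nonnegative supermartingale, then $\Prob(\sup_n M_n\ge t)\le \E M_0/t$ for every $t>0$.
\end{theorem}

\begin{theorem}[Dudley's inequality {\cite[Theorem 8.1.6]{vershynin}}]
Let $E$ be $K$-sub-Gaussian and let $\mathcal Y\subset\R^d$ be compact. For every $u\ge0$, with probability at least $1-2e^{-u^2}$,
\[
\sup_{x,x'\in\mathcal Y}\ip{x-x'}{E}\le C\sqrt K\Big(\int_0^\infty\sqrt{\log\mathsf N(\mathcal Y,\rho)}\,d\rho+u\operatorname{diam}\mathcal Y\Big),
\]
where $C$ is an absolute constant.
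\end{theorem}

\subsection{Diffusion Models}

\paragraph{Forward Process.}
Let $X\sim\pi$, where $\pi$ has compact support $\cX\subset\R^d$. The variance-preserving forward process has marginals $\overline X=\sqrt{\bar\alpha}X+\sqrt{1-\bar\alpha}\,G$, with $G\sim\mathcal N(0,I_d)$. We use the coordinates
\[
\gamma=\frac{\bar\alpha}{1-\bar\alpha},\qquad y=\frac{\sqrt{\bar\alpha}}{1-\bar\alpha}\,\overline X,
\]
in which $y=\gamma X+\sqrt\gamma\,G$. The posterior law of $X$ and the exact denoiser are
\[
w_{\gamma,y}(dx)\propto e^{\ip xy-\gamma\|x\|^2/2}\,\pi(dx),\qquad m(\gamma,y)=\int x\,w_{\gamma,y}(dx).
\]
By Tweedie's formula, knowing the denoiser is equivalent to knowing the score.

\paragraph{Reverse Process.}
Fix a deterministic schedule $0=\gamma_0<\gamma_1<\dots<\gamma_T$, and put $\Delta_n=\gamma_{n+1}-\gamma_n$. Let $\widehat m$ be a measurable estimate of $m$. In these coordinates, DDPM with the posterior variance of \cite{ho} is
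\begin{equation}\label{eq:sampler}
y_0=0,\qquad y_{n+1}=y_n+\Delta_n\widehat m_n+\sqrt{\Delta_n}\,E_n,\qquad \widehat m_n=\widehat m(\gamma_n,y_n).
\end{equation}
These are also the coefficients used for the $\widetilde O(k/T)$ bound in \cite{liyan}. The vector $E_0$ is standard Gaussian and provides the initialization $\overline X\sim\mathcal N(\sqrt{\bar\alpha}\,\widehat m_0,(1-\bar\alpha)I_d)$ at level $\gamma_1$. Noise substitution changes the laws of $E_1,\dots,E_{T-1}$. The output is the denoised state $\widehat m_T$.

We write $w_n=w_{\gamma_n,y_n}$ and $m_n=m(\gamma_n,y_n)$, and measure the denoiser error by
\begin{equation}\label{eq:eps}
\varepsilon^2=\sum_{n<T}\Delta_n\,\E\|\widehat m_n-m_n\|^2 .
\end{equation}
The expectation is over the sampler's trajectory.

\begin{assumption}\label{ass:noise}
The vectors $E_n$ are independent and $K$-sub-Gaussian. For some integer $r\ge3$, their joint moments of order less than $r$ agree with those of $\mathcal N(0,I_d)$.
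\end{assumption}

For $r=3$, the moment condition is that of \cite{choi}: zero mean and identity covariance. If the noise is also symmetric, we may take $r=4$. We call it the \emph{product case} when every $E_n$ has independent coordinates. Set $\|v\|_*=\|v\|_\infty$ in the product case and $\|v\|_*=\|v\|$ otherwise. The noise enters our analysis through
\[
\psi_n(v)=\log\E e^{\ip v{E_n}}-\tfrac12\|v\|^2,
\]
which vanishes for Gaussian noise.

\begin{lemma}\label{lem:psi}
Under Assumption~\ref{ass:noise}, there is $C=C(K,r)$ such that
\begin{align*}
|\psi_n(z+a)|&\le C\|z\|^2\min\{1,\|z\|_*^{r-2}\}+C\|a\|^2&&\text{for all }z,a,\\
\|\nabla\psi_n(z+a)\|&\le C\|z\|\,\|z\|_*^{r-2}+C\|a\|^2&&\text{if }\|z\|,\|a\|\le1.
\end{align*}
\end{lemma}
\begin{proof}
We have $-\|v\|^2/2\le\psi_n(v)\le K\|v\|^2/2$, and the derivatives of $\psi_n$ of order less than $r$ vanish at zero. Its derivatives of order $r$ along unit vectors are joint cumulants under the law of $E_n$ tilted by $v$. The tilted density is at most $e^{\ip v{E_n}}$, so Cauchy--Schwarz bounds these cumulants by a constant when $\|v\|\le2$.

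Taylor's theorem now gives $|\psi_n(v)|\le C\min\{\|v\|^r,\|v\|^2\}$ for all $v$, and $\|\nabla\psi_n(v)\|\le C\|v\|^{r-1}$ for $\|v\|\le2$. Since $\|z+a\|\le2\max\{\|z\|,\|a\|\}$, both claims follow with the Euclidean norm. In the product case, apply this to each coordinate and sum.
\end{proof}

\subsection{Prior Works on Non-Gaussian Noise and Low-Dimensional Data}

Moment-matched increments are classical in the weak approximation of SDEs \cite{kp}. Bally and Rey \cite{bally} obtain total variation bounds when the coefficients are smooth and the noise has a suitable continuous component. These results do not address intrinsic dimension. Gamma and L\'evy diffusion models \cite{nachmani,yoon} change the forward process, and so solve a different problem.

Our proof treats the posterior $w_n$ as the state of the sampler. This is the viewpoint of Eldan's stochastic localization \cite{eldan13}, whose relation to diffusion models is described in \cite{montanari}. We adapt two ideas from the Gaussian theory. The first is that entropy bounds the accumulated posterior variance \cite{eldan20,agha}. The second is that the decay of this variance controls the squared posterior covariance \cite{eldan20,benton,liyan}.

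The exponents we obtain have a classical counterpart. By Cram\'er's theorem \cite[Chapter VIII]{petrov}, the probability that a normalized sum of $T$ variables exceeds $x$ differs from its Gaussian value by a factor whose logarithm has leading correction of order $x^r/T^{(r-2)/2}$. The same effect limits Gaussian approximation of maxima of many sums \cite{cck13,cck23}. Those theorems concern sums of independent vectors. In \eqref{eq:sampler}, the sum feeds back into itself through a denoiser with no assumed Lipschitz bound.

\textbf{Our Contribution.} To our knowledge, no earlier result gives adaptation to intrinsic dimension with non-Gaussian injected noise, or identifies the number of steps that this noise costs. We prove an upper bound that recovers the $\widetilde O(k/T)$ rate for the denoised output when the noise is Gaussian, and we show that the additional term is necessary.

\section{PROPOSED ANALYSIS}

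\subsection{Convergence under Noise Substitution}

Let $D\ge\operatorname{diam}\cX$, and choose a final noise level $0<\sigma\le D/2$. Let $H\ge1$ satisfy
\begin{equation}\label{eq:H}
\log\mathsf N(\cX,\rho)\le H\sigma/\rho\qquad\text{for }0<\rho\le\sigma .
\end{equation}
We use the geometric schedule
\begin{equation}\label{eq:schedule}
\Lambda=\log(1+D^2/\sigma^2),\qquad h=e^{\Lambda/T}-1,\qquad\gamma_n=D^{-2}\big((1+h)^n-1\big),
\end{equation}
for which $\gamma_T=\sigma^{-2}$. Condition \eqref{eq:H} holds if $|\cX|\le e^H$. It holds with $H=O(k\Lambda)$ if $\mathsf N(\cX,\rho)\le(CD/\rho)^k$ for $\rho\le\sigma$.

\begin{theorem}\label{thm:upper}
Run \eqref{eq:sampler} with the schedule \eqref{eq:schedule} and $T\ge3$, under Assumption~\ref{ass:noise}. Put $A=H+\log T$. Put $B=\min\{A,\log(dT)\}$ in the product case and $B=A$ otherwise, and let
\[
\delta=\frac{A\Lambda}{T}+A\Big(\frac{B\Lambda}{T}\Big)^{(r-2)/2}+\varepsilon .
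\]
There is $C=C(K,r)$ such that $\TV(\E w_T,\pi)\le C\delta$. Moreover, the sampler can be coupled with $X\sim\pi$ so that
\[
\Prob\big(\|m_T-X\|>C\sigma\sqrt A\big)\le C\delta .
\]
For Gaussian noise, the middle term of $\delta$ can be omitted.
\end{theorem}

\begin{proof}
All constants depend only on $K$ and $r$. We may assume $\delta\le c_*$, where $c_*$ is a small constant chosen last. Then $1/T\le h\le2\Lambda/T$. Put $\theta=(Bh)^{(r-2)/2}$, so that $A(h+\theta)\le C\delta$. For the statement about Gaussian noise, follow the non-product case with $\psi_n=0$ and $\theta=0$.

Write $\E_n$ for expectation given $E_0,\dots,E_{n-1}$. Let $g_n=\gamma_n+D^{-2}$, so that $\Delta_n=hg_n$, and use this formula to define $\Delta_T$. For $x\in\cX$, set
\begin{gather*}
z_n(x)=\sqrt{\Delta_n}(x-m_n),\qquad a_n=\sqrt{\Delta_n}(m_n-\widehat m_n),\qquad v_n(x)=z_n(x)+a_n,\\
M_n(x)=\sum_{k<n}\ip{v_k(x)}{E_k},\qquad R_n(x)=\sum_{k<n}\|v_k(x)\|^2,\qquad Z_n=e^{M_n-R_n/2},
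\end{gather*}
with the convention $a_T=0$. By \eqref{eq:sampler}, $\log Z_n(x)$ equals $\ip x{y_n}-\gamma_n\|x\|^2/2$ plus a term that does not depend on $x$. Hence
\[
w_n=Z_n\pi/\Gamma_n,\qquad\text{where }\Gamma_n=\int Z_n\,d\pi .
\]
Finally, let $V_n=\int z_nz_n^\top dw_n$, and note that $\int z_n\,dw_n=0$.

\step{Step 1: a uniform bound on the weights.}
We claim that for some constant $C_1$, with probability at least $1-2/T$,
\begin{equation}\label{eq:envelope}
Z_n(x)\le e^{C_1A-R_n(x)/4}\qquad\text{for all }x\in\cX
\end{equation}
holds at every $n\le T$.

Take a $\sigma$-net of $\cX$ with at most $e^H$ points. For each net point $\bar x$, the process $\exp(\lambda M_n(\bar x)-K\lambda^2R_n(\bar x)/2)$ is a supermartingale. Choose $\lambda=1/(4K)$. By Ville's inequality and a union bound, with probability at least $1-1/T$,
\[
M_n(\bar x)\le R_n(\bar x)/8+4KA\qquad\text{for all $n$ and all net points }\bar x .
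\]
Next, $M_n(x)-M_n(\bar x)=\ip{x-\bar x}{\sum_{k<n}\sqrt{\Delta_k}E_k}$, and this sum is $K\sigma^{-2}$-sub-Gaussian. By \eqref{eq:H}, the part of $\cX$ within distance $\sigma$ of $\bar x$ has entropy integral at most $\int_0^{2\sigma}\sqrt{2H\sigma/\rho}\,d\rho=4\sigma\sqrt H$. Apply Dudley's inequality with $u^2=3A$, and take a union bound over $n$ and $\bar x$. With probability at least $1-1/T$, we get $M_n(x)-M_n(\bar x)\le C\sqrt A$ whenever $\|x-\bar x\|\le\sigma$. Since $R_n(\bar x)\le2R_n(x)+2$, it follows that $M_n(x)\le R_n(x)/4+C_1A$. This proves the claim.

\step{Step 2: concentration of the posterior.}
Put
\[
C_2=8(C_1+4),\qquad U_n(x)=\frac{\|y_n-\gamma_nx\|_\infty}{\sqrt{g_n}},\qquad u_0=\sqrt{C_3\log(dT)},
\]
where $C_3\ge4$ is fixed in Step 3. Let $\tau$ be the first $n\le T$ at which one of the following fails, with $\tau=\infty$ if none does:
\begin{itemize}
\item[(i)] $|\Gamma_n-1|\le1/2$;
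\item[(ii)] inequality \eqref{eq:envelope} holds;
\item[(iii)] $\sum_{k\le n}\|a_k\|^2\le1$;
\item[(iv)] in the product case, $w_n(R_n\le C_2A,\ U_n>u_0)\le T^{-3}$.
\end{itemize}
This is a stopping time. Fix $n<\tau$. By (i) and (ii), $\int e^{R_n/4}dw_n\le2e^{C_1A}$, and therefore
\begin{equation}\label{eq:Rtail}
\int R_n\,dw_n\le CA,\qquad\int_{\{R_n>C_2A\}}e^{R_n/8}\,dw_n\le2e^{-4A}\le T^{-3}.
\end{equation}
For $n\ge1$, let $\bar m=\gamma_n^{-1}\sum_{k<n}\Delta_k\widehat m_k$. Convexity gives $\gamma_n\|x-\bar m\|^2\le R_n(x)$, and averaging over $w_n$ gives $\gamma_n\|m_n-\bar m\|^2\le CA$. Also $\|x-m_n\|\le D$. Thus, for every $0\le n<\tau$,
\begin{equation}\label{eq:radius}
h^{-1}\|z_n(x)\|^2=g_n\|x-m_n\|^2\le2R_n(x)+CA .
\end{equation}
In particular, $\tr V_n\le CAh\le1$.

Let $G_n=\{R_n\le C_2A\}$, intersected with $\{U_n\le u_0\}$ in the product case. Fix any constant $C'$. When $c_*$ is small enough, \eqref{eq:radius} shows that $e^{C'\|z_n\|^2}$ is at most $2e^{R_n/8}$ everywhere, and at most $2$ on $\{R_n\le C_2A\}$. Hence \eqref{eq:Rtail} and (iv) give
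\begin{equation}\label{eq:bad}
\int_{G_n^c}e^{C'\|z_n\|^2}dw_n\le4T^{-3}.
\end{equation}

In the product case we also need a bound on each coordinate. For $x\in\cX$ and $x'\in G_n$, the triangle inequality gives $\sqrt{g_n}\|x-x'\|_\infty\le1+u_0+U_n(x)$. Let $m'$ be the mean of $w_n$ conditioned on $G_n$. Then
\[
\sqrt{g_n}\|m'-m_n\|\le2\int_{G_n^c}\sqrt{g_n}\|x-m_n\|\,dw_n\le C\sqrt{AT^{-3}}\le1,
\]
by Cauchy--Schwarz and $A\le c_*T$. Averaging over $x'$ yields
\begin{equation}\label{eq:coordinate}
\|z_n(x)\|_\infty\le\sqrt h\,\big(2+u_0+U_n(x)\big)\qquad\text{for all }x\in\cX .
\end{equation}
In both cases, we conclude that
\begin{equation}\label{eq:good}
\|z_n\|\le1\quad\text{and}\quad\|z_n\|_*^2\le CBh\qquad\text{on }G_n .
\end{equation}

\step{Step 3: condition (iv) rarely fails.}
This step concerns only the product case. Fix $x\in\cX$, $1\le n\le T$ and $u\ge u_0$. Consider the event
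\[
\Omega_u=\Big\{\tau\ge n,\quad R_n(x)\le C_2A,\quad u<\max_{j\le n}U_j(x)\le2u\Big\}.
\]
On this event, \eqref{eq:coordinate} gives $\|z_k(x)\|_\infty\le4u\sqrt h$ for $k<n$, and (iii) gives $\sum_{k<n}\|z_k(x)\|^2\le CA$. In addition, one of the at most $2dT$ inequalities
\begin{equation}\label{eq:witness}
\pm(y_j-\gamma_jx)_i>u\sqrt{g_j},\qquad 1\le j\le n,\quad 1\le i\le d,
\end{equation}
holds. Fix $j$, $i$ and the sign. For a small constant $\kappa$, let $f_k=\pm\kappa u\sqrt{\Delta_k/g_j}\,\mathbf e_i$ for $k<j$, where $\mathbf e_i$ is the $i$th basis vector, and let $f_k=0$ otherwise. Then $\sum_k\|f_k\|^2\le\kappa^2u^2$. The variable
\begin{align*}
\widetilde Z&=\prod_{k<n}\exp\Big(\ip{v_k+f_k}{E_k}-\tfrac12\|v_k+f_k\|^2-\psi_k(v_k+f_k)\Big)\\
&=Z_n(x)\exp\sum_{k<n}\Big(\ip{f_k}{E_k-v_k}-\tfrac12\|f_k\|^2-\psi_k(v_k+f_k)\Big)
\end{align*}
has mean one. Since $\sqrt{\Delta_k}(E_k-v_k)=y_{k+1}-y_k-\Delta_kx$, inequality \eqref{eq:witness} implies $\sum_k\ip{f_k}{E_k-v_k}>\kappa u^2$. On $\Omega_u$, Lemma~\ref{lem:psi} with $a=a_k+f_k$ gives
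\[
\sum_{k<n}|\psi_k(v_k+f_k)|\le CA\min\{1,(u^2h)^{(r-2)/2}\}+C+C\kappa^2u^2 .
\]
The first term is at most $CAhu^2$ when $r\ge4$, and at most $CA\theta u$ when $r=3$. In either case it is at most $Cc_*u^2$. Choose $\kappa$ small, and then $c_*$ small. On $\Omega_u$, inequality \eqref{eq:witness} then implies $\widetilde Z\ge Z_n(x)e^{\kappa u^2/2-C}$. Consequently,
\[
\E[Z_n(x)\mathbf 1_{\Omega_u}]\le C\,dT\,e^{-\kappa u^2/2}.
\]
Sum over $u=u_0,2u_0,4u_0,\dots$, and take $C_3$ large enough that the sum is at most $T^{-5}/2$. Integrate over $x\sim\pi$, and use $w_n\le2Z_n\pi$ when (i) holds. By Markov's inequality, the probability that $\tau=n$ with (i) true and (iv) false is at most $T^{-2}$.

\step{Step 4: one step of the sampler.}
Fix $n<\min\{\tau,T\}$ and drop the index $n$. Define
\[
b=\theta\tr V+\|a\|^2+T^{-3},\qquad \ell=\|V\|_F^2+b .
\]
Let $L(x)=\exp(\ip{v(x)}E-\|v(x)\|^2/2)$ and $S=\int L\,dw$. Then $w_{n+1}=Lw/S$ and $\Gamma_{n+1}=\Gamma S$. Writing $v=v(x)$ and $v'=v(x')$, define $\rho_1$ and $\rho_2$ by
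\begin{align*}
\E_nL(x)&=e^{\psi(v)}=1+\rho_1(x),\\
\E_n[L(x)L(x')]&=e^{\ip v{v'}+\psi(v+v')}=1+\ip v{v'}+\rho_2(x,x').
\end{align*}
For $x,x'\in G$, Lemma~\ref{lem:psi} and \eqref{eq:good} give
\[
|\rho_1|\le C(\theta\|z\|^2+\|a\|^2),\qquad|\rho_2|\le C\big(\ip v{v'}^2+\theta\|z\|^2+\theta\|z'\|^2+\|a\|^2\big).
\]
Everywhere, $|\rho_1|\le Ce^{C\|z\|^2}$ and $|\rho_2|\le Ce^{C\|z\|^2+C\|z'\|^2}$, so \eqref{eq:bad} controls the remaining points. Since $\iint\ip v{v'}^2dw\,dw=\|V+aa^\top\|_F^2$ and $\|a\|\le1$, we obtain
\[
\int|\rho_1|\,dw\le Cb,\qquad\iint|\rho_2|\,dw\,dw\le C\ell .
\]

Fix a Borel set $F$. Put $p=w(F)$, $q=\int_Fv\,dw$ and $P=\int_FL\,dw$. Using $\int v\,dw=a$, we find
\begin{equation}\label{eq:moments}
\E_nP=p+O(\ell),\qquad\E_n[PS]=p+\ip qa+O(\ell),\qquad\E_nP^2=p^2+\|q\|^2+O(\ell).
\end{equation}
The choice $F=\cX$ gives
\begin{equation}\label{eq:S}
|\E_nS-1|+\E_n(S-1)^2\le C\ell .
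\end{equation}
Now $p_{n+1}=P/S=2P-PS+(P/S)(S-1)^2$, and $0\le P/S\le1$. Therefore
\begin{equation}\label{eq:drift}
\E_np_{n+1}=p_n-\ip{q_n}{a_n}+O(\ell_n).
\end{equation}

\step{Step 5: summing the one-step errors.}
Let $\nu=\min\{\tau,T\}$, write $\sum'$ for $\E\sum_{n<\nu}$, and put $\mathcal L=\sum'\ell_n$. This is finite because each $\ell_n$ is bounded. By (i) and \eqref{eq:S}, we have $\E_n(\Gamma_{n+1}-1)^2\le(\Gamma_n-1)^2+C\ell_n$ for $n<\nu$. Hence
\begin{equation}\label{eq:Gamma}
\E(\Gamma_\nu-1)^2\le C\mathcal L .
\end{equation}

We first bound the accumulated variance. Let $J_n=\int\min\{R_n,C_2A+4\}Z_n\,d\pi$. The function $R_{n+1}=R_n+\|v_n\|^2$ is known at time $n$, and it is at most $C_2A+4$ on $G_n$. Thus, for $n<\nu$,
\[
\E_nJ_{n+1}-J_n\ge\Gamma_n\Big(\int_{G_n}\|v_n\|^2dw_n-CA\int|\rho_1|\,dw_n\Big)\ge\tfrac12\tr V_n-CA\ell_n ,
\]
where the last inequality uses \eqref{eq:bad}. Since $J_0=0$ and $J_\nu\le CA\Gamma_\nu$, inequality \eqref{eq:Gamma} gives
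\begin{equation}\label{eq:trace}
{\sum}'\tr V_n\le CA(1+\mathcal L).
\end{equation}

Next we bound the squared covariances. Fix $n<\nu$ and drop the index again. The mean minimizes the mean squared distance, so for any $\lambda\in(0,1)$,
\[
S\tr V_{n+1}\le(1+h)\int\|z-\lambda V(E-a)\|^2L\,dw .
\]
Expand the square and take $\E_n$. We have
\[
\E_n[L(E-a)]=e^{\psi(v)}\big(z+\nabla\psi(v)\big),
\]
and Cauchy--Schwarz bounds the norm of this vector by $Ce^{C\|z\|^2}$. Use Lemma~\ref{lem:psi} and \eqref{eq:good} on $G$, and \eqref{eq:bad} on $G^c$. Since $\tr V\le1$, the first two terms satisfy
\[
\E_n\int\|z\|^2L\,dw=\tr V+O(b),\qquad\E_n\int\ip{Vz}{E-a}L\,dw=\|V\|_F^2+O(b).
\]
For the third term, Minkowski's inequality applied to the rows of $V$ gives $(\E_n\|V(E-a)\|^4)^{1/2}\le C\|V\|_F^2$. Since $\E_nS^2\le C$, it follows that $\E_n[S\|V(E-a)\|^2]\le C\|V\|_F^2$. Taking $\lambda$ to be a small constant, we get
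\[
\E_n[\Gamma_{n+1}\tr V_{n+1}]\le(1+h)\Gamma_n\big(\tr V_n-\lambda\|V_n\|_F^2+Cb_n\big).
\]
Sum over $n<\nu$, using (i) and $\tr V_0\le h$. This gives
\[
{\sum}'\|V_n\|_F^2\le Ch+Ch\,{\sum}'\tr V_n+C\,{\sum}'b_n .
\]
Together with \eqref{eq:trace}, this yields $\mathcal L\le CA(h+\theta)(1+\mathcal L)+C\varepsilon^2$. For small $c_*$ we can absorb $\mathcal L$ into the left side, and so $\mathcal L\le C\delta$.

\step{Step 6: conclusion.}
We bound the four ways of stopping by \eqref{eq:Gamma}, Step 1, Markov's inequality and Step 3, respectively:
\[
\Prob(\tau\le T)\le C\mathcal L+2/T+\varepsilon^2+1/T\le C\delta .
\]
By the last identity in \eqref{eq:moments}, the conditional mean increment of $(\Gamma_np_n)^2$ is $\Gamma_n^2(\|q_n\|^2+O(\ell_n))$ for $n<\nu$. Hence $\sum'\|q_n\|^2\le C\E\Gamma_\nu^2+C\mathcal L\le C$. Since $p_0=\pi(F)$, summing \eqref{eq:drift} and applying Cauchy--Schwarz gives
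\[
|\E w_T(F)-\pi(F)|\le\Prob(\tau\le T)+C\varepsilon+C\mathcal L\le C\delta .
\]
This is the total variation bound.

Given the trajectory, draw $X'\sim w_T$. We can couple $X'$ with $X\sim\pi$ so that they agree with probability at least $1-C\delta$. When $\tau=\infty$, inequalities \eqref{eq:Rtail} and \eqref{eq:radius} give $g_T\|X'-m_T\|^2\le CA$ with conditional probability at least $1-T^{-3}$. Since $g_T\ge\sigma^{-2}$, the coupling statement follows.
\end{proof}

With the exact denoiser and product noise, error probability $\delta_0$ is therefore reached with
\begin{equation}\label{eq:steps}
T=\widetilde O\bigg(\frac H{\delta_0}+\min\{H,\log d\}\Big(\frac H{\delta_0}\Big)^{2/(r-2)}\bigg)
\end{equation}
steps, for $d\ge2$. Here $\widetilde O$ hides one factor $\Lambda$ and powers of $\log T$.

\begin{remark}
Suppose that $\cX$ is finite and that its points are more than $2C\sigma\sqrt A$ apart. Rounding $m_T$ to the nearest point of $\cX$ then gives a sample whose law is within $C\delta$ of $\pi$ in total variation. With an inexact denoiser, the output $\widehat m_T$ differs from $m_T$ by the error of the final call.
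\end{remark}

\subsection{Mode Collapse with Fewer Steps}

We now show that the second term in \eqref{eq:steps} is necessary at constant accuracy. Let the coordinates of $E_1,\dots,E_{T-1}$ be independent copies of a sub-Gaussian variable $\xi$ with mean zero and variance one. We assume that for some $c_0>0$ and some integer $r\ge3$,
\begin{equation}\label{eq:strict}
\psi(\lambda):=\log\E e^{\lambda\xi}-\lambda^2/2\le-c_0\min\{\lambda^r,\lambda^2\}\qquad\text{for all }\lambda\ge0 .
\end{equation}
Section~\ref{sec:examples} verifies this for the noise laws of interest.

Split $\R^{sN}$ into $s$ blocks of length $N$, and define a distribution $\pi_{s,N}$ as follows. With probability $1/2$, the sample is the blank vector $0$. Otherwise, each block is an independent, uniformly chosen standard basis vector. The support has $N^s+1$ points and diameter $D=\sqrt{2s}$. A vector with sup norm at most $1/4$ is at distance at least $\frac34\sqrt s>D/2$ from every nonblank point.

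The idea is that a block selects a symbol only if one of its coordinates receives an unusually large sum of noise. Under \eqref{eq:strict}, such sums are rarer than the denoiser expects, and the denoiser reads their absence as evidence for the blank.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:strict}. There are $c,C,N_0>0$, depending only on $c_0$, $r$ and the law of $\xi$, with the following property. Let $N\ge N_0$ and $1\le s\le N^{1/6}$. Run \eqref{eq:sampler} for $\pi_{s,N}$, with the exact denoiser and any schedule whose initialization level satisfies $\gamma_1\le1$. Then
\[
\Prob\big(\|m_T\|_\infty>\tfrac14\big)\le4N^{-1/6}+C\exp\bigg(-c\,s\log N\,\min\Big\{1,\Big(\frac{\log N}{T}\Big)^{(r-2)/2}\Big\}\bigg).
\]
\end{theorem}

\begin{proof}
Index the coordinates by $(l,j)$, with $l\le s$ and $j\le N$. At each time, put
\[
\omega_{lj}=\frac{e^{y_{lj}-\gamma/2}}N,\qquad Q_l=\sum_j\omega_{lj},\qquad p_{lj}=\frac{\omega_{lj}}{Q_l},\qquad W=\prod_lQ_l .
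\]
Then $W$ is the posterior odds of a nonblank sample, and $W_0=1$. The denoiser is $m_{lj}=p_{lj}W/(1+W)$. One step multiplies $Q_l$ by
\begin{equation}\label{eq:factor}
F_l=\sum_jp_{lj}\exp\big(\Delta m_{lj}+\sqrt\Delta E_{lj}-\Delta/2\big).
\end{equation}
These factors are conditionally independent across blocks.

\step{Step 1: the early drift is small.}
Let $\gamma_*=\frac1{64}\log N$. Let $n_*$ be the first index with $\gamma_n>\gamma_*$, or $T+1$ if there is none. Let $\tau$ be the first index with $\|m_n\|_\infty>N^{-1/3}$, or $\infty$ if there is none. We show that
\begin{equation}\label{eq:early}
\Prob(\tau<n_*)\le4N^{-1/6}.
\end{equation}

Since $\psi\le0$ on $[0,\infty)$, Ville's inequality and a union bound give
\[
\sum_{k<n}\sqrt{\Delta_k}\,(E_k)_{lj}\le\tfrac14\log N\qquad\text{for all $l,j$ and all }n<n_*,
\]
except with probability $sN\exp(-(\log N)^2/(32\gamma_*))=s/N$. On this event, $m_{lj}\le1$ implies $y_{lj}\le\gamma+\frac14\log N$, and so $\omega_{lj}\le N^{-2/3}$ before time $n_*$. We also have $m_{lj}\le\omega_{lj}W/Q_l$. Thus, on this event, $\tau<n_*$ forces $W/Q_l>N^{1/3}$ at time $\tau$ for some $l$.

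For $n<\tau$, formula \eqref{eq:factor} gives
\begin{equation}\label{eq:first}
\E_nF_l\le\exp\big(\Delta_nN^{-1/3}+\psi(\sqrt{\Delta_n})\mathbf 1_{n\ge1}\big).
\end{equation}
Hence $e^{-s\gamma N^{-1/3}}W/Q_l$, stopped at $\tau$, is a supermartingale starting at one. Since $s\gamma_*N^{-1/3}\le1$, another application of Ville's inequality gives $\Prob(\tau<n_*)\le s/N+esN^{-1/3}$. This proves \eqref{eq:early}. It also proves the theorem when $n_*=T+1$, so assume from now on that $n_*\le T$.

\step{Step 2: the odds become small.}
Multiplying \eqref{eq:first} over blocks and steps, we obtain
\[
\E[W_{n_*}\mathbf 1_{\tau\ge n_*}]\le\exp\Big(sN^{-1/3}\sum_{n<n_*}\Delta_n+s\sum_{1\le n<n_*}\psi(\sqrt{\Delta_n})\Big).
\]
The steps with $\Delta_n\le1$ have total length at most $\gamma_*+1$, so they contribute at most $2$ to the first term. A step with $\Delta_n>1$ has $n\ge1$, and for large $N$ it satisfies $\Delta_nN^{-1/3}\le-\psi(\sqrt{\Delta_n})/2$. The exponent is therefore at most
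\[
2-\frac{c_0s}{2}\sum_{1\le n<n_*}\min\{\Delta_n^{r/2},\Delta_n\}.
\]
The steps in this sum have total length at least $\gamma_*-1\ge\gamma_*/2$. If those longer than one have total length at least $\gamma_*/4$, the sum is at least $\gamma_*/4$. Otherwise the shorter ones have total length at least $\gamma_*/4$, and convexity shows that the sum is at least $T(\gamma_*/(4T))^{r/2}$. In both cases,
\begin{equation}\label{eq:odds}
\E[W_{n_*}\mathbf 1_{\tau\ge n_*}]\le\exp\Big(2-c\,s\log N\,\min\big\{1,(\log N/T)^{(r-2)/2}\big\}\Big).
\end{equation}

\step{Step 3: small odds rarely recover.}
We find $\eta\in(0,1/4]$ such that, for $n\ge1$ and any step length,
\begin{equation}\label{eq:root}
W_n\le\eta\quad\Longrightarrow\quad\E_n\sqrt{F_l}\le1\ \text{ for every }l .
\end{equation}
Drop the indices $n$ and $l$. The hypothesis gives $0\le m_j\le\eta p_j$. If $\Delta>1$, then $\E_nF\le e^{(\eta-c_0)\Delta}$, and it suffices to take $\eta\le c_0$.

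Suppose that $\Delta\le1$. Write $F=e^{\psi(\sqrt\Delta)}\chi\,(1+Y)$, where
\[
\chi=\sum_jp_je^{\Delta m_j},\qquad q_j=\frac{p_je^{\Delta m_j}}\chi,\qquad\zeta_j=\frac{e^{\sqrt\Delta E_j}}{\E e^{\sqrt\Delta\xi}},\qquad Y=\sum_jq_j(\zeta_j-1).
\]
We have $\chi\le1+2\eta\Delta\|p\|^2$ and $q_j\ge p_j/e$. Uniformly in $0<\Delta\le1$, the variance of $\zeta_j$ lies between $c\Delta$ and $C\Delta$, and its fourth central moment is at most $C\Delta^2$. It follows that
\[
\E_nY=0,\qquad c\Delta\|p\|^2\le\E_nY^2\le C,\qquad\E_nY^4\le C(\E_nY^2)^2 .
\]
By the Paley--Zygmund inequality, $Y^2\ge\frac12\E_nY^2$ with conditional probability at least $c$. Since $(\sqrt{1+Y}-1)^2\ge c\min\{Y^2,1\}$, we get
\[
\E_n\sqrt{1+Y}=1-\tfrac12\E_n\big(\sqrt{1+Y}-1\big)^2\le1-c_1\Delta\|p\|^2,
\]
where $c_1>0$ does not depend on $\eta$. Thus $\E_n\sqrt F\le(1+\eta\Delta\|p\|^2)(1-c_1\Delta\|p\|^2)$. Taking $\eta=\min\{1/4,c_0,c_1\}$ proves \eqref{eq:root}.

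By independence across blocks, $\sqrt{W_n}$ is a supermartingale from time $n_*$ until $W_n$ first exceeds $\eta$. The conditional probability that this ever happens is at most $\sqrt{W_{n_*}/\eta}$. If it does not happen, then $\|m_T\|_\infty\le\eta\le1/4$. The theorem now follows from \eqref{eq:early}, \eqref{eq:odds} and Jensen's inequality.
\end{proof}

\begin{corollary}\label{cor:lower}
Assume \eqref{eq:strict}. There is $c>0$ such that, for all sufficiently large $H$ and all $d\ge H^7$, some distribution $\pi$ on at most $e^H$ points of $\R^d$ has the following property. Run the sampler with the exact denoiser and any schedule satisfying $\gamma_1\le1$ and
\[
T\le c\,\min\{H,\log d\}\,H^{2/(r-2)} .
\]
Then every coupling with $X\sim\pi$ has $\Prob(\|m_T-X\|>\frac12\operatorname{diam}\cX)\ge0.49$.
\end{corollary}
\begin{proof}
Take $N=\lfloor\min\{d^{6/7},e^{H/2}\}\rfloor$ and $s=\lfloor H/(2\log N)\rfloor$. For large $H$, we have $1\le s\le N^{1/6}$, $sN\le d$ and $H/4\le s\log N\le H/2$. Also, $\log N$ is within a constant factor of $\min\{H,\log d\}$. Pad $\pi_{s,N}$ with zero coordinates, which do not affect the posterior. For small $c$ and large $H$, Theorem~\ref{thm:lower} gives $\|m_T\|_\infty\le1/4$ with probability at least $0.99$. On the other hand, $X$ is nonblank with probability $1/2$.
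\end{proof}

\section{EXAMPLES}\label{sec:examples}

\textbf{Setup:} We consider the five bounded laws tested in \cite{choi}, together with a biased coin, all standardized to mean zero and variance one. The law called ``discrete Gaussian'' in \cite{choi} is implemented there as the three-point law with mass $2/3$ at $0$ and mass $1/6$ at each of $\pm\sqrt3$. We use that version.

For a bounded law whose moments first differ from the Gaussian ones at order $r$, condition \eqref{eq:strict} holds as soon as $\psi(\lambda)<0$ for all $\lambda>0$. Indeed, $\psi(\lambda)/\lambda^r$ has a nonzero limit at zero, and $\psi(\lambda)/\lambda^2\to-1/2$ at infinity. We check the sign of $\psi$ in three groups.
\begin{itemize}
\item The moments of order $2j$ of the Rademacher, uniform, arcsine and three-point laws are $1$, $3^j/(2j+1)$, $(2j-1)!!/j!$ and $3^{j-1}$. Each is at most the Gaussian moment $(2j-1)!!$, strictly so for $j=3$. These laws are symmetric, so $\psi<0$ away from zero.
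\item The triangular law is a normalized sum of two independent uniform variables, and inherits this property.
\item For a standardized Bernoulli variable with success probability above $1/2$, a positive tilt lowers the variance. Hence $\psi''<0$ on $(0,\infty)$, and so $\psi<0$ there. For the opposite bias, reflect the data.
\end{itemize}

\noindent\textbf{Result:} Table~\ref{tab:steps} combines Theorem~\ref{thm:upper} and Corollary~\ref{cor:lower}.

\begin{table}[h]
\centering
\caption{Worst-case number of steps at constant accuracy. Every entry is sufficient up to $\Lambda$ and powers of $\log T$. Every term other than a lone $H$ is necessary by Corollary~\ref{cor:lower}.}
\label{tab:steps}
\medskip
\begin{tabular}{lccc}
\toprule
\textbf{NOISE}&$r$&$H^7\le d\le e^H$&$d\ge e^H$\\
\midrule
Gaussian&--&$H$&$H$\\
Three-point&6&$H+\sqrt H\log d$&$H^{3/2}$\\
Rademacher, uniform, triangular, arcsine&4&$H\log d$&$H^2$\\
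Biased coin&3&$H^2\log d$&$H^3$\\
\bottomrule
\end{tabular}
\end{table}

For the distributions $\pi_{s,N}$, accurate rounding requires only $\Lambda=O(\log H)$. As a concrete case, take $s=1$, so that the data are either blank or a single one-hot vector in $\R^d$. Gaussian noise then succeeds in $O(\log d\,\log\log d)$ steps. Random signs need $\Omega(\log^2d)$ steps, and $O(\log^2d\,\log\log d)$ steps suffice.

\section{DISCUSSION}

Diffusion samplers with sub-Gaussian noise adapt to low-dimensional data, even when their iterates are almost singular with respect to the forward process. The cost of substitution is governed by the first unmatched moment. When $d$ is polynomial in $H$, symmetric product noise meets the Gaussian upper bound up to logarithmic factors, which supports the proposal of \cite{choi} in the regime $T\ll d$. Skewed noise can need quadratically many steps in the same regime. Among the five bounded laws of \cite{choi}, the three-point law has the best worst-case behavior.

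Our results have three limitations. First, the denoiser error \eqref{eq:eps} is measured along the sampler's trajectory, whereas training controls the error under the forward process. Second, the lower bound concerns constant accuracy and assumes both $d\ge H^7$ and \eqref{eq:strict}; we do not determine the step count in smaller dimensions. Third, the Laplace law tested in \cite{choi} is symmetric but not sub-Gaussian, so neither theorem applies to it.

A further question concerns noise with dependent coordinates. Theorem~\ref{thm:upper} gives $\widetilde O(H^2)$ steps for every symmetric sub-Gaussian noise with identity covariance. We have not determined whether this many steps can be necessary when $d$ is polynomial in $H$.

\end{document}
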